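\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage{natbib}
\usepackage{times}
\usepackage{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\one}{\mathrm{one}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Consistency for Joint Estimation of Multiple Dependent Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A Gaussian graphical model encodes conditional independence by the zeros of a precision matrix. For measurements taken on several tissues of one individual, Xie, Liu and Valdar introduced a model with a systemic layer and category-specific layers. They proved that a one-step method and a graphical EM method estimate all the layers with Frobenius error of order $\{(p+q)(\log p)/n\}^{1/2}$, where $p$ is the dimension, $q$ the number of nonzero off-diagonal entries and $n$ the sample size. We give a short, self-contained proof of this result under the same assumptions. The M step is controlled by one inequality, read off from its optimality condition, and the E step by one exact identity. No Taylor expansion, localization argument or perturbation series is needed. A separate addendum uses the same two relations to show that the rate holds uniformly over all EM iterations, also when the E step uses the raw sample covariance.
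\end{abstract}

\section*{\normalsize\centering Keywords}
Consistency, EM algorithm, Gaussian graphical model, graphical lasso, sparsity, subdifferential

\section{Introduction}

In a Gaussian graphical model, two variables are joined by an edge when the corresponding entry of the precision matrix is nonzero. Sparse graphs are commonly estimated by $\ell_1$ penalized likelihood, that is, by the graphical lasso \citep{Yuan2007,Friedman2008}. When the same genes are measured in $K$ tissues of each animal, there are several graphs to estimate, and the samples behind them are dependent. \citet{Xie2016} describe such data by
\begin{equation}\label{eq:model}
Y_k=Z+X_k\quad(k=1,\ldots,K),
\end{equation}
where the systemic effect $Z$ and the category-specific effects $X_k$ are independent latent Gaussian vectors with sparse precision matrices. Their main theoretical result is the consistency of their one-step and EM estimators, Theorems 3.1 and 3.3 in the arXiv version of their paper. Our purpose is to prove it more simply.

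For a single graph, the rate is due to \citet{Rothman2008}. They expand the log-determinant, bound an integral remainder involving Kronecker products, split the $\ell_1$ error, and show that the objective function exceeds its value at the truth on a small sphere. Later treatments organize these steps around restricted strong convexity and decomposability \citep{Negahban2012}. \citet{Rigollet2023} give a compact version, and \citet{Loh2015} argue from first-order conditions; both use curvature bounds with separate regimes for small and large errors. For model \eqref{eq:model}, the only proof we know is that of \citet{Xie2016}. It runs the argument of \citet{Rothman2008} twice, once for an entrywise perturbation and once for a Frobenius perturbation. It then controls inverses by the Woodbury identity and a Neumann series, and expands the E step as a product of five perturbed matrices.

Our proof rests on two observations. First, the input error of the graphical lasso can be measured by its distance to the subdifferential of the penalty at the truth. This distance covers both kinds of perturbation. The optimality condition turns it into a linear inequality for the estimation error, valid whatever the size of that error, so no localization is needed. Second, if the E step is centred at the current estimate, its increment is a covariance residual multiplied on both sides by a bounded matrix. That matrix never has to be compared with its true value, so there is nothing to expand. The only probability inequality in the proof is the Chernoff bound for a chi-squared variable.

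The ingredients have precedents. \citet{Oymak2016} bound the error of proximal denoising by a distance to the subdifferential, and Lemma \ref{lem:M} carries their argument from squared loss to the log-determinant. The curvature inequality used there is a form of the gradient inequality for self-concordant functions \citep{Nesterov2004,TranDinh2015}; here it takes one line to verify. \citet{Chen2024} use strong monotonicity to show that a graphical lasso is Lipschitz in its input, with a constant that grows with the dimension. The form of the E step is classical for variance components \citep{Dempster1977,Laird1982}. Our addendum follows the contraction approach to EM of \citet{Balakrishnan2017}, developed for penalized M steps by \citet{Yi2015}.

\section{Methodology}

\subsection{Problem formulation}

We write $\langle U,V\rangle=\tr(U^\T V)$, and use $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius norm, the spectral norm and the largest absolute entry. The sum of the absolute off-diagonal entries of $U$ is $|U^-|_1$. True parameters carry an asterisk. The number of categories $K\ge2$ is fixed, and $p\ge2$ may depend on $n$.

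It is convenient to treat all the layers at once. Let $\cS$ be the space of symmetric block diagonal matrices with $K+1$ blocks of size $p\times p$, indexed by $0,\ldots,K$, and let $\bd(U)$ be the block diagonal part of $U$. The precision matrices $\Omega_0,\ldots,\Omega_K$ of $Z,X_1,\ldots,X_K$ are the blocks of one matrix $\Omega\in\cS$, and $\Sigma=\Omega^{-1}$. Stacking $Z,X_1,\ldots,X_K$ into $W$ and $Y_1,\ldots,Y_K$ into $Y$ turns \eqref{eq:model} into
\[
Y=BW,\qquad W\sim\mathcal N(0,\Sigma^*),\qquad B=(1_K\otimes I_p,\ I_{Kp}).
\]
Thus $\Sigma_Y^*=B\Sigma^*B^\T$ and $I\preceq BB^\T\preceq(K+1)I$. From $n$ independent observations of $Y$ we form $\hat\Sigma_Y=n^{-1}\sum_i y_iy_i^\T$, with blocks $\hat\Sigma_{Y(l,m)}$. The data may also be centred first.

Both methods of \citet{Xie2016} are built from the map
\begin{equation}\label{eq:glasso}
\cM(S)=\argmin_{\Omega\in\cS,\ \Omega\succ0}\big\{\langle S,\Omega\rangle-\log\det\Omega+h(\Omega)\big\},\qquad
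h(\Omega)=\lambda_2|\Omega_0^-|_1+\lambda_1\sum_{k=1}^K|\Omega_k^-|_1,
\end{equation}
which applies the graphical lasso to each block of $S\in\cS$.

\subsection{One-step method}

The moment estimates of the layer covariances are
\begin{equation}\label{eq:moment}
\hat\Sigma_0=\frac1{K(K-1)}\sum_{l\ne m}\hat\Sigma_{Y(l,m)},\qquad
\hat\Sigma_k=\hat\Sigma_{Y(k,k)}-\hat\Sigma_0\quad(k=1,\ldots,K).
\end{equation}
Let $\hat\Sigma_k'$ be a positive semidefinite matrix nearest to $\hat\Sigma_k$ in $\|\cdot\|_\infty$, and collect these blocks in $\hat\Sigma,\hat\Sigma'\in\cS$. The one-step estimator is $\hat\Omega^{\one}=\cM(\hat\Sigma')$.

\subsection{Graphical EM method}

Let $\ddot\Sigma_Y$ be a symmetric estimate of $\Sigma_Y^*$. Given a current value $\Omega$, put
\[
A=\sum_{k=0}^K\Omega_k,\qquad R_0=A^{-1}(\Omega_1,\ldots,\Omega_K),\qquad R_k=e_k^\T\otimes I_p-R_0\quad(k=1,\ldots,K),
\]
where $e_k$ is the $k$th coordinate vector. The E step returns the matrix $\dot\Sigma\in\cS$ with blocks
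\begin{equation}\label{eq:Estep}
\dot\Sigma_k=A^{-1}+R_k\ddot\Sigma_YR_k^\T\quad(k=0,\ldots,K).
\end{equation}
Multiplying out gives the formulae of \citet{Xie2016}. The iterates are $\Omega^{(1)}=\hat\Omega^{\one}$ and $\Omega^{(t+1)}=\cM(\dot\Sigma^{(t)})$, where $\dot\Sigma^{(t)}$ is \eqref{eq:Estep} evaluated at $\Omega^{(t)}$.

\section{Asymptotic properties}

Let $q$ be the number of nonzero off-diagonal entries of $\Omega^*$, and put
\[
r_n=\{(p+q)(\log p)/n\}^{1/2}.
\]
The conditions are those of \citet{Xie2016}.

\textit{Condition} 1. All eigenvalues of $\Omega^*$ lie between two constants $0<\tau_1<\tau_2<\infty$.

\textit{Condition} 2. For a constant $b$ and a sufficiently large constant $a$,
\[
a\{(\log p)/n\}^{1/2}\le\lambda_j\le b\{(1+p/q)(\log p)/n\}^{1/2}\quad(j=1,2).
\]

The threshold for $a$ depends only on $K,\tau_1,\tau_2$. \citet{Xie2016} require $a$ to be large in the course of their proof, and Appendix \ref{app:a} shows that this cannot be avoided. Each result below includes the assertion that the estimators exist and are unique, given $\hat\Sigma'$, with probability tending to one.

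\begin{theorem}[Consistency of the one-step method]\label{thm:one}
Suppose that Conditions 1 and 2 hold and $r_n\to0$. Then
\[
\sum_{k=0}^K\big\|\hat\Omega_k^{\one}-\Omega_k^*\big\|_F=O_p(r_n).
\]
\end{theorem}

\begin{corollary}\label{cor}
In the same setting, $\check\Sigma=(\hat\Omega^{\one})^{-1}$ satisfies $\|\check\Sigma-\Sigma^*\|_F=O_p(r_n)$.
\end{corollary}

In the analysis of \citet{Xie2016}, the E step uses an estimator of the following kind.

\textit{Condition} 3. The symmetric estimator $\tilde\Sigma_Y$ satisfies $\|\tilde\Sigma_Y-\Sigma_Y^*\|_F=O_p(r_n)$.

By Corollary \ref{cor}, one such estimator is $B\check\Sigma B^\T$.

\begin{theorem}[Consistency of the EM method]\label{thm:EM}
Suppose that Conditions 1--3 hold, $r_n\to0$ and $\ddot\Sigma_Y=\tilde\Sigma_Y$. Then, for every fixed number $t$ of iterations,
\[
\sum_{k=0}^K\big\|\Omega_k^{(t)}-\Omega_k^*\big\|_F=O_p(r_n).
\]
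\end{theorem}

These three statements are the consistency results of \citet{Xie2016}, and their entire proof occupies Appendices \ref{app:E}--\ref{app:EM}. In practice the algorithm is run with $\ddot\Sigma_Y=\hat\Sigma_Y$, which need not satisfy Condition 3, and is stopped at a data-dependent time. The original proof covers neither feature. The following addendum, on which nothing above depends, covers both.

\begin{theorem}[Uniform consistency of the EM method]\label{thm:unif}
Suppose that Conditions 1 and 2 hold and $r_n\to0$. Let $\ddot\Sigma_Y$ be either $\hat\Sigma_Y$ or an estimator satisfying Condition 3. Then
\[
\sup_{t\ge1}\sum_{k=0}^K\big\|\Omega_k^{(t)}-\Omega_k^*\big\|_F=O_p(r_n).
\]
\end{theorem}

\section{Discussion}

The induction that proves Theorem \ref{thm:EM} uses only that the singular values of $B$ are bounded away from zero and infinity. Given an initial estimate with error $O_p(r_n)$, it therefore applies to other known linear combinations of Gaussian layers, such as layers shared by subsets of the tissues. Theorem \ref{thm:unif} uses one more property, that $\Sigma$ can be recovered stably from $B\Sigma B^\T$. This is what \eqref{eq:moment} does, so the property that makes the one-step method possible also makes the EM iteration contract.

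We have been concerned with estimation error. \citet{Xie2016} also prove that the penalized likelihood converges along the iteration, which is not needed here, and state two sparsistency theorems under further assumptions on the error of the estimator. Appendix \ref{app:sparse} derives the sparsistency conclusion from the optimality condition when the penalty dominates that error, as the original proofs require. It also shows that a penalty of merely the same order is not enough.

\begin{appendices}

\section{Derivation of the E-step identity}\label{app:E}

Let $W\sim\mathcal N(0,\Sigma)$ and $Y=BW$, where $\Sigma$ is the current value. Completing the square in $z^\T\Omega_0z+\sum_k(y_k-z)^\T\Omega_k(y_k-z)$ gives $Z\mid Y\sim\mathcal N(R_0Y,A^{-1})$, and hence $X_k\mid Y\sim\mathcal N(R_kY,A^{-1})$. On the other hand, the usual formula for Gaussian conditioning gives
\[
W\mid Y\sim\mathcal N(RY,\ \Sigma-RB\Sigma B^\T R^\T),\qquad R=\Sigma B^\T(B\Sigma B^\T)^{-1}.
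\]
So the $R_k$ are the block rows of $R$, and every diagonal block of $\Sigma-RB\Sigma B^\T R^\T$ equals $A^{-1}$. Therefore \eqref{eq:Estep} reads $\dot\Sigma=\Sigma+\bd\{R(\ddot\Sigma_Y-B\Sigma B^\T)R^\T\}$. With $D=\Sigma-\Sigma^*$ and $E=\ddot\Sigma_Y-\Sigma_Y^*$, this is
\begin{equation}\label{eq:identity}
\dot\Sigma-\Sigma^*=D+\bd\{R(E-BDB^\T)R^\T\}.
\end{equation}
Since $BB^\T\succeq I$, we have $\|(B\Sigma B^\T)^{-1}\|\le\|\Omega\|$, and so
\begin{equation}\label{eq:R}
\|R\|\le(K+1)^{1/2}\|\Sigma\|\,\|\Omega\|.
\end{equation}

\section{Proof of Theorem \ref{thm:one} and Corollary \ref{cor}}\label{app:one}

From now on, $C$ and $c$ are positive constants that depend only on $K,\tau_1,\tau_2$ and may change between occurrences.

The subdifferential $\partial h(\Omega)$ consists of the matrices $G\in\cS$ with zero diagonal whose other entries equal $\lambda\,\mathrm{sign}(\omega_{ij})$ where $\omega_{ij}\ne0$, and are free in $[-\lambda,\lambda]$ where $\omega_{ij}=0$. Here $\lambda$ is the tuning parameter of the block. For $U\in\cS$ define
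\[
d(U)=\min_{G\in\partial h(\Omega^*)}\|U+G\|_F.
\]

\begin{lemma}\label{lem:M}
Let $S\in\cS$ and $v=d(S-\Sigma^*)\le\tau_1/(4\tau_2^2)$. Then $\Omega=\cM(S)$ exists and is unique, and
\[
\|\Omega-\Omega^*\|_F\le2\tau_2^2v,\qquad\|\Sigma-\Sigma^*\|_F\le4(\tau_2/\tau_1)^2v.
\]
\end{lemma}

\begin{proof}
Choose $G\in\partial h(\Omega^*)$ so that $V=S-\Sigma^*+G$ has $\|V\|_F=v$. Then $S+G=\Sigma^*+V\succ0$. The strictly convex objective in \eqref{eq:glasso} is at least $\langle S+G,\Omega\rangle-\log\det\Omega$, which has compact sublevel sets. So it has a unique minimizer $\Omega$, and
\begin{equation}\label{eq:KKT}
\Sigma-S\in\partial h(\Omega).
\end{equation}
Put $\Delta=\Omega-\Omega^*$. The sign function is nondecreasing, so $\langle\Sigma-S-G,\Delta\rangle\ge0$, term by term. In other words,
\begin{equation}\label{eq:mono}
\langle\Sigma^*-\Sigma,\Delta\rangle\le-\langle V,\Delta\rangle.
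\end{equation}
As $\Sigma^*-\Sigma=\Sigma^*\Delta\Sigma$, it follows that
\[
\frac{\|\Delta\|_F^2}{\|\Omega^*\|\,\|\Omega\|}\le\big\|\Sigma^{*1/2}\Delta\Sigma^{1/2}\big\|_F^2=\langle\Sigma^*-\Sigma,\Delta\rangle\le v\|\Delta\|_F.
\]
Hence $\|\Delta\|_F\le v\tau_2(\tau_2+\|\Delta\|_F)$. Since $v\tau_2\le1/2$, this gives $\|\Delta\|_F\le2\tau_2^2v\le\tau_1/2$. In particular $\|\Sigma\|\le2/\tau_1$, so $\|\Sigma^*\Delta\Sigma\|_F\le2\|\Delta\|_F/\tau_1^2$.
\end{proof}

\begin{lemma}\label{lem:d}
A random $U\in\cS$ has $d(U)=O_p(r_n)$ if either $\|U\|_F=O_p(r_n)$, or $ca^2\ge3$ and
\begin{equation}\label{eq:tail}
\pr(\|U\|_\infty>x)\le Cp^2\exp(-cnx^2)\quad(0<x\le1).
\end{equation}
\end{lemma}

\begin{proof}
The $q$ prescribed nonzero entries of $G$ have Frobenius norm at most $q^{1/2}\max(\lambda_1,\lambda_2)\le br_n$. Setting the free entries to zero gives $d(U)\le\|U\|_F+br_n$, which settles the first case.

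In the second case, by passing to subsequences, we may assume that $p$ is bounded or tends to infinity. If $p$ is bounded, \eqref{eq:tail} gives $\|U\|_F=O_p(n^{-1/2})$ and the first case applies. If $p\to\infty$, then $\|U\|_\infty\le a\{(\log p)/n\}^{1/2}\le\min(\lambda_1,\lambda_2)$ with probability at least $1-C/p$. On that event the free entries of $G$ can cancel the corresponding entries of $U$. At most $(K+1)p+q$ entries of $U$ remain, so $d(U)\le\{a(K+1)^{1/2}+b\}r_n$.
\end{proof}

The bound \eqref{eq:tail} holds for $\hat\Gamma-\Gamma$ whenever $\hat\Gamma$ is the sample covariance of $n$ draws from $\mathcal N(0,\Gamma)$, in dimension at most $(K+1)p$, with $\|\Gamma\|\le C$. Indeed, the $(i,j)$th entry is a quarter of the difference between the values of $u^\T(\hat\Gamma-\Gamma)u$ at $u=e_i\pm e_j$. Each value is distributed as $(u^\T\Gamma u)(\chi_n^2/n-1)$. Now apply the Chernoff bound $\pr(|\chi_n^2/n-1|>x)\le2\exp(-nx^2/8)$, valid for $0<x\le1$, and sum over the entries. Centring the data replaces $\chi^2_n$ by $\chi^2_{n-1}$ and changes only the constants.

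To prove the theorem, note as in \citet{Xie2016} that $\Sigma_k^*$ is a candidate in the projection defining $\hat\Sigma_k'$. Together with \eqref{eq:moment}, this gives
\[
\|\hat\Sigma'-\Sigma^*\|_\infty\le2\|\hat\Sigma-\Sigma^*\|_\infty\le4\|\hat\Sigma_Y-\Sigma_Y^*\|_\infty.
\]
As $\|\Sigma_Y^*\|\le(K+1)/\tau_1$, the matrix $\hat\Sigma'-\Sigma^*$ satisfies \eqref{eq:tail}. Lemma \ref{lem:d} gives $d(\hat\Sigma'-\Sigma^*)=O_p(r_n)=o_p(1)$. Lemma \ref{lem:M} then yields both the theorem and the corollary, since $\sum_k\|\Delta_k\|_F\le(K+1)^{1/2}\|\Delta\|_F$. \qed

\section{Proof of Theorem \ref{thm:EM}}\label{app:EM}

We show by induction that $\|\Omega^{(t)}-\Omega^*\|_F$ and $\|\Sigma^{(t)}-\Sigma^*\|_F$ are $O_p(r_n)$. The case $t=1$ has just been proved. If the claim holds at $t$, then $\|R\|=O_p(1)$ by \eqref{eq:R}, and \eqref{eq:identity} and Condition 3 give
\[
\|\dot\Sigma^{(t)}-\Sigma^*\|_F\le\|D\|_F+\|R\|^2\{\|E\|_F+(K+1)\|D\|_F\}=O_p(r_n).
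\]
Lemmas \ref{lem:d} and \ref{lem:M} give the claim at $t+1$. \qed

\section{Proof of Theorem \ref{thm:unif}}

To prevent constants from accumulating, we use the norm $\|U\|_*=\|\Omega^{*1/2}U\Omega^{*1/2}\|_F$. It lies between $\tau_1\|U\|_F$ and $\tau_2\|U\|_F$, and $\bd$ does not increase it. Let $R_*$ be the value of $R$ at $\Sigma^*$, and put
\[
P=R_*B,\qquad N=\bd(R_*ER_*^\T),\qquad\varepsilon_t=\|\Sigma^{(t)}-\Sigma^*\|_*,\qquad s=\varepsilon_1+\|E\|+d(N).
\]

We first check that $s=O_p(r_n)$. Corollary \ref{cor} bounds $\varepsilon_1$. Under Condition 3, both $\|E\|_F$ and $\|N\|_F$ are $O_p(r_n)$, and Lemma \ref{lem:d} applies. If instead $\ddot\Sigma_Y=\hat\Sigma_Y$, then $R_*ER_*^\T$ is the error of the sample covariance of the Gaussian vectors $R_*y_i$. So $N$ satisfies \eqref{eq:tail}, and Lemma \ref{lem:d} applies again. Also $\|E\|=O_p\{(p/n)^{1/2}\}$, because the singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $m^{1/2}+x$ of $n^{1/2}$ with probability at least $1-2\exp(-x^2/2)$ \citep[Corollary 5.35]{Vershynin2012}. For centred data, use this with $n-1$ rows.

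Next we find a contraction. The matrix $\Omega^{*1/2}P\Sigma^{*1/2}=\Sigma^{*1/2}B^\T(\Sigma_Y^*)^{-1}B\Sigma^{*1/2}$ is symmetric and idempotent, so $U\mapsto PUP^\T$ is an orthogonal projection for $\|\cdot\|_*$. For $D\in\cS$, the matrix $BDB^\T$ has off-diagonal blocks $D_0$ and diagonal blocks $D_0+D_k$. Since $K\ge2$ and $BP=B$,
\[
\|D\|_*\le C\|BDB^\T\|_F=C\|BPDP^\T B^\T\|_F\le C\|PDP^\T\|_*.
\]
By Pythagoras' theorem there is $\rho\in(0,1)$, depending only on $K,\tau_1,\tau_2$, such that
\begin{equation}\label{eq:contract}
\|D-PDP^\T\|_*\le\rho\|D\|_*\quad(D\in\cS).
\end{equation}

Now consider one iteration, with $D=\Sigma^{(t)}-\Sigma^*$, and suppose that $s$ and $\varepsilon_t$ are below a small constant. Then $\|\Omega^{(t)}\|$ and $\|R\|$ are at most $C$. From $(I-P)\Sigma^*B^\T=0$ we get
\[
R-R_*=(I-P)DB^\T(B\Sigma^{(t)}B^\T)^{-1},
\]
so $\|R-R_*\|_F\le C\varepsilon_t$. Replacing $R$ by $R_*$ in \eqref{eq:identity} therefore changes the right-hand side by at most $C\varepsilon_t(\|E\|+\varepsilon_t)$ in Frobenius norm, and turns it into $\bd(D-PDP^\T)+N$. Let $G$ attain $d(N)$ and put $V=\dot\Sigma^{(t)}-\Sigma^*+G$. By \eqref{eq:contract},
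\begin{equation}\label{eq:w}
w:=\|V\|_*\le\rho\varepsilon_t+C(s+\varepsilon_t^2).
\end{equation}

By Lemma \ref{lem:M}, the next iterate $\Omega_+=\Omega^{(t+1)}$ exists and $(1-Cw)\Omega^*\preceq\Omega_+\preceq(1+Cw)\Omega^*$. Write $D_+=\Sigma^{(t+1)}-\Sigma^*$, so that $\Omega_+-\Omega^*=-\Omega_+D_+\Omega^*$. Inequality \eqref{eq:mono} holds for every $G\in\partial h(\Omega^*)$, and with the Cauchy--Schwarz inequality it gives
\[
(1-Cw)\varepsilon_{t+1}^2\le\tr(D_+\Omega_+D_+\Omega^*)\le\tr(V\Omega_+D_+\Omega^*)\le(1+Cw)w\,\varepsilon_{t+1}.
\]
Hence $\varepsilon_{t+1}\le w+Cw^2$. In view of \eqref{eq:w}, there are constants $C_0\ge1$ and $c_0>0$ such that
\[
\varepsilon_{t+1}\le\rho\varepsilon_t+C_0(s+\varepsilon_t^2)\quad\text{whenever }s,\varepsilon_t\le c_0.
\]

Let $L=2C_0/(1-\rho)$. With probability tending to one, $Ls\le c_0$ and $L^2s\le1$. On this event $\varepsilon_t\le Ls$ implies $\varepsilon_{t+1}\le\rho Ls+2C_0s=Ls$. As $\varepsilon_1\le s$, the bound holds for all $t$. Finally, $\|\Omega^{(t)}-\Omega^*\|_F\le\|\Omega^{(t)}\|\,\|\Omega^*\|\,\|\Sigma^{(t)}-\Sigma^*\|_F\le CLs$. \qed

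\section{Further details on the assumptions}

\subsection{The constant in Condition 2}\label{app:a}

Theorem \ref{thm:one} can fail with $a=1$. Take $K=2$, $\Omega^*=I$ and $\lambda_1=\lambda_2=\lambda=\{(\log p)/n\}^{1/2}$. For fixed $p$ and $n\to\infty$, we have $\hat\Sigma_0'=\hat\Sigma_0$ with probability tending to one, and the entries of $n^{1/2}\hat\Sigma_0$ above the diagonal converge in law to independent $\mathcal N(0,5/2)$ variables. The number of entries of $\hat\Sigma_0$ above the diagonal that exceed $2\lambda$ thus has a binomial limit, whose mean is $p^{6/5+o(1)}$ for large $p$. By \eqref{eq:KKT}, each corresponding entry of $\check\Sigma_0$ exceeds $\lambda$. If $p\to\infty$ slowly enough, then $\|\check\Sigma_0-I\|_F^2\ge p^{11/10}\lambda^2=p^{1/10}r_n^2$ with probability tending to one. This is incompatible with $\|\hat\Omega_0^{\one}-I\|_F=O_p(r_n)$.

\subsection{Sparsistency}\label{app:sparse}

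Let $\Omega=\cM(S)$ be the estimator of Theorem \ref{thm:one} or \ref{thm:EM}, and suppose that $\|\Omega-\Omega^*\|=O_p(\eta_n)$. The proofs above give $\|S-\Sigma^*\|_\infty=O_p(\delta_n)$, with $\delta_n=\{(\log p)/n\}^{1/2}$ for the one-step method and $\delta_n=r_n$ for the EM method. By \eqref{eq:KKT}, a nonzero off-diagonal entry of $\Omega$ forces
\[
\min(\lambda_1,\lambda_2)\le\|\Sigma-S\|_\infty\le\|S-\Sigma^*\|_\infty+\|\Sigma\|\,\|\Sigma^*\|\,\|\Omega-\Omega^*\|=O_p(\delta_n+\eta_n).
\]
If $\delta_n+\eta_n=o(\lambda_j)$ for $j=1,2$, then with probability tending to one no false edge is selected, and in fact no edge at all. This is the argument of \citet{Xie2016}, who follow \citet{Lam2009}.

Their statements have $O(\lambda_j)$ in place of $o(\lambda_j)$. Read literally, this does not suffice, because of the obstruction described by \citet{Meinshausen2008} and \citet{Ravikumar2011}. Take $K=2$, and let each $\Sigma_k^*$ be the identity with its leading $3\times3$ block replaced by $(\theta^{|i-j|})$, where $\theta=3/4$. Then $q=12$. Let $p\to\infty$ and $\lambda_1=\lambda_2=\eta_n=r_n\to0$, as Theorem \ref{thm:one} permits. For the one-step estimator, which is also the first EM iterate, $\|S-\Sigma^*\|_\infty=o_p(r_n)$. In each layer $\omega_{12}$ and $\omega_{23}$ are negative with probability tending to one, so \eqref{eq:KKT} gives
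\[
\sigma_{12},\ \sigma_{23}=\theta-r_n+o_p(r_n),\qquad\sigma_{22}=1+o_p(r_n),\qquad\sigma_{13}\ge\theta^2-r_n+o_p(r_n).
\]
Without false edges we would have $\sigma_{13}=\sigma_{12}\sigma_{23}/\sigma_{22}=\theta^2-3r_n/2+o_p(r_n)$. So a false edge is selected with probability tending to one.

\end{appendices}

\end{document}
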